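# Doubly Robust Proximal Inference for Marginal Counterfactual Survival Curves under Informative Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proxies of an unmeasured confounder make it possible to compare counterfactual survival curves in observational studies. The limit theory of Ying, Cui and Tchetgen Tchetgen (2022) requires censoring to be independent given the measured covariates and to be correctly modeled. We let the confounder, which may be continuous, drive censoring as well. The censoring hazard is the sum of an unknown function of all measured covariates, including both proxies, and an unknown function of the confounder and the treatment proxy. Suppose that the outcome proxy does not affect survival directly and carries surplus information, in a sense made precise below. We show that either of two linear systems of bridge equations then identifies the curve. The resulting estimator is doubly robust and needs no separate censoring model. With parametric bridges, it converges weakly to a Gaussian process when either model is correct. With nonparametric bridges, it is uniformly consistent when either class is correct and converges weakly at rate $\sqrt n$ when both are, however ill-posed the equations may be. We construct the bridges explicitly in a nonparametric family with a continuous confounder.

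## 1 Introduction

The effect of a treatment on a failure time is commonly summarized by the survival curves that would be seen if everyone, or no one, were treated. Unmeasured prognostic factors threaten this comparison in two ways: they influence who is treated, and they influence who leaves the study.

Proximal causal inference addresses the first problem through a treatment proxy $Z$ and an outcome proxy $W$ of the unmeasured confounder $U$ (Miao et al., 2018; Cui et al., 2024). Ying, Cui and Tchetgen Tchetgen (2022), henceforth YCT, carried this approach over to survival curves. Their Theorems 1 and 2 give uniform consistency and weak convergence of a doubly robust estimator. These results need one of two parametric bridge models, independent censoring given the measured variables, and a correct censoring model. Later work has supplied regression methods (Li et al., 2024), methods for external controls (Song et al., 2026), forests (Gao et al., 2026), and kernel and neural bridge estimators (Brahma et al., 2026). All of these assume that censoring is ignorable given measured variables. Wang et al. (2026) give simultaneous bands for counterfactual distribution functions with estimated bridges.

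The closest treatment of the second problem is that of Ying (2024), who uses proxies to correct for dependent censoring and permits time-varying covariates. There censoring may depend on $U$ and $Z$, but not on $W$. An analyst choosing between that method and YCT must therefore exclude either $W$ or $U$ from the censoring mechanism.

This paper removes both exclusions, without requiring $U$ to be discrete. Selection on $(U,Z)$ preserves the linear restrictions that the measurement process places on the law of $W$, both among subjects at risk and among those who fail. Selection on $W$ generally cannot preserve both sets of restrictions. Although the restrictions are unknown, we can express this fact by equations that are linear in the unknown functions and in the observed law. This yields identification, double robustness, and counterparts of both theorems of YCT, for nonparametric as well as parametric bridges.

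We ask more of $W$ in return, so our hypotheses and those of YCT are not nested. The proxy must carry surplus information, and for the limit theorems under informative censoring it must have no direct effect on survival. Appendix D proves identification when it has such an effect. Remark 1 extends the nonparametric limit theory to the original model of YCT.

Section 2 gives the assumptions and the identification result. Section 3 presents the estimator and its large-sample theory. Section 4 verifies the assumptions in examples, and Section 5 discusses limitations. Regularity conditions and proofs are in the appendix.

## 2 Preliminaries

We observe $n$ independent copies of $(A,L,T\wedge C,\mathbb 1\{T\le C\})$ over a period $[0,\tau]$. Here $A$ is a binary treatment, $T$ is the failure time, $C$ is the censoring time, and $L=(X,Z,W)$ collects the baseline covariates and proxies. All variables, including $U$, take values in Euclidean spaces. Given $(U,A,X)$, the proxies have densities with respect to fixed $\sigma$-finite measures. Write $\mathbb E_n$ for the sample mean, and let
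$$Y(s)=\mathbb 1\{T\wedge C\ge s\},\qquad N(s)=\mathbb 1\{T\le s,\ T\le C\}.$$
With $T(a)$ the potential failure time, the target is
$$\psi(t)=S_1(t)-S_0(t),\qquad S_a(t)=\mathbb P\{T(a)>t\}.$$
We treat one arm $a$ at a time, put $I=\mathbb 1\{A=a\}$, and impose the assumptions in each arm.

YCT assume that $(Z,A)\perp(W,T(a))\mid U,X$. Under consistency, positivity and completeness of the proxies for $U$, their Proposition 1 gives
$$S_a(t)=\mathbb E[Iq\,\mathbb 1\{T>t\}]=\mathbb E[h].$$
Here $q(Z,X)$ solves $\mathbb E[Iq\mid W,X]=1$, and $h(t,W,X)$ solves $\mathbb E[\mathbb 1\{T>t\}-h\mid Z,A=a,X]=0$. They handle censoring by assuming $T\perp C\mid A,L$. We use the following conditions instead.

**Assumption 1 (Proxies).** $T=T(A)$ and $\mathbb P(A=a\mid U,X)>0$. The variables $(Z,A)$, $W$ and $T(a)$ are mutually independent given $(U,X)$.

**Assumption 2 (Informative Censoring).** Given $(A,L,U)$, the times $T$ and $C$ are independent and have bounded hazards on $[0,\tau]$. In arm $a$, the hazard of $C$ is
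$$\gamma_1(s,Z,W,X)+\gamma_2(s,Z,U,X),\tag{1}$$
for unknown bounded functions $\gamma_1$ and $\gamma_2$, which may differ between arms.

Thus (1) rules out only an interaction between $U$ and $W$ on the additive scale. Independent censoring with a bounded hazard is covered by $\gamma_2=0$: redrawing $C$ from its law given $(A,L)$ changes neither the observed law nor the target. The censoring assumption of Ying (2024), with baseline covariates, corresponds to $\gamma_1=0$.

Let $\alpha(s)$ and $S(s)$ be the hazard and survival function of $T(a)$ given $(U,X)$, and put $G_j(s)=\exp(-\int_0^s\gamma_j)$. Let $\lambda(s,L)$ be the observable cause-specific hazard of failure in arm $a$. For bounded $f(s,L)$, also conditionally on $X$,
$$\begin{aligned}\mathbb E[IfY(s)]&=\mathbb E[IfG_1G_2S],\\ \mathbb E\Big[I\!\int\! f\,dN\Big]&=\int\mathbb E[IfY\lambda]\,ds=\int\mathbb E[IfG_1G_2S\alpha]\,ds.\end{aligned}\tag{2}$$

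The next two assumptions are conditional on $X=x$, for almost every $x$, and we suppress $x$. Let $\mathbb P_{s,z}$ be the law of $(U,W)$ given $Z=z$ and $A=a$, reweighted in proportion to $G_2(s)S(s)$. The law of $W$ given $U$ is unchanged by this reweighting, and
$$\lambda(s,z,W)=\mathbb E_{s,z}[\alpha(s)\mid W].$$
Call a bounded function $\ell(W)$ *null* if $\mathbb E[\ell(W)\mid U]=0$.

**Assumption 3 (Relevance of the Outcome Proxy).**

1. For bounded $\zeta$, $\mathbb E[\zeta(U)\mid W]=0$ implies $\zeta(U)=0$.
2. For almost every $(s,z)$, a bounded function $c(W)$ is $\mathbb P_{s,z}$-almost surely constant if
$$\mathbb E_{s,z}[c(W)\ell(W)]=\mathbb E_{s,z}[c(W)\lambda(s,z,W)\ell(W)]=0\quad\text{for every null }\ell.$$

**Assumption 4 (Relevance of the Treatment Proxy).** For every $s$ and bounded $\zeta$, $\mathbb E[G_2(s)\zeta(U)\mid Z,A=a]=0$ implies $\zeta(U)=0$.

Assumptions 3(1) and 4 are completeness conditions. If $\gamma_2$ does not involve $Z$, Assumption 4 is ordinary completeness at baseline. Assumption 3(2) is the surplus condition. Constants always satisfy its two equalities, and it asks for enough null functions to detect any other reweighting of $W$. The analyst need not know these functions.

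We now define two bridges from the observed law alone. Let $\omega=(Q,K_1,K_2)$, where $Q(s,L)$ is bounded and each $K_j(s,z,x;dz')$ is a signed kernel of uniformly bounded total variation. A kernel acts on the $z$ argument of a function:
$$(K_j\varphi)(s,z,w,x)=\int\varphi(s,z',w,x)\,K_j(s,z,x;dz').$$
We call $\omega$ a *weighting bridge* if, for all bounded $\varphi(s,L)$ and almost every $s$,
$$\mathbb E\Big[I\int_0^\tau(QY\varphi-K_1\varphi)\,ds\Big]=0,\tag{3}$$
$$\mathbb E\Big[I\int_0^\tau(Q\varphi\,dN-K_2\varphi\,ds)\Big]=0,\tag{4}$$
$$\mathbb E\Big[I\Big\{Q(s)Y(s)+\int_0^sQ\,dN\Big\}\,\Big|\,W,X\Big]=1.\tag{5}$$
By (3) and (4), the weighted laws of $W$ among those at risk and among those failing are recombinations of baseline strata of $Z$. By (5), the weighted survivors and failures together restore the population.

Next let $\eta=(g,\varphi_1,\varphi_2)$ consist of bounded functions $g(s,t,W,X)$ and $\varphi_j(s,t,L)$, defined for $0\le s\le t\le\tau$. Put
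$$H(s,t)=1-\int_s^tg(r,t,W,X)\,dr.$$
We call $\eta$ an *outcome bridge* if, for each $t$,
$$g+\varphi_1=\lambda\,(H+\varphi_2)\quad\text{for almost every }(s,L)\text{ in arm }a,\tag{6}$$
and if, almost surely,
$$\int\varphi_j(s,t,z,w,X)\,\mathbb P(dw\mid Z,A=a,X)=0\quad\text{for all }(s,t,z)\text{ and }j=1,2.\tag{7}$$
These last two equations do not depend on $\gamma_1$.

**Proposition 1.** *Let Assumptions 1 and 2 hold.*

1. *Under Assumption 3, every weighting bridge satisfies $S_a(t)=1-\mathbb E[I\int_0^tQ\,dN]$.*
2. *Under Assumption 4, every outcome bridge satisfies $S_a(t)=\mathbb E[H(0,t)]$.*

Neither bridge need be unique, and neither part requires the other bridge to exist.

## 3 Proximal Estimation and Inference

For arbitrary $\omega$ and $\eta$, define
$$D_t(\omega,\eta)=H(0,t)+I\int_0^tQ\{Y(g+\varphi_1)\,ds-(H+\varphi_2)\,dN\}-I\int_0^t(K_1\varphi_1-K_2\varphi_2)\,ds.\tag{8}$$
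If $\varphi_1=\varphi_2=0$ and $Q$ is free of $W$, this is the doubly robust function of Ying (2024) with a treatment indicator inserted. The added terms permit weights that depend on both proxies.

**Proposition 2.** *Under Assumptions 1–4, $\mathbb E D_t(\omega,\eta)=S_a(t)$ for all $t$ whenever $\omega$ is a weighting bridge or $\eta$ is an outcome bridge.*

We therefore estimate
$$\hat S_a(t)=\mathbb E_nD_t(\hat\omega,\hat\eta),\qquad\hat\psi(t)=\hat S_1(t)-\hat S_0(t).\tag{9}$$

### 3.1 Estimating the Bridges

Let $\mathcal Q$ and $\mathcal H$ be working classes for $\omega$ and $\eta$.

In the *parametric fit*, the classes are finite-dimensional. We obtain $\hat\omega$ by solving $\mathbb E_n\{D_t(\omega,\eta)-D_t(\omega,0)\}=0$ at finitely many chosen pairs $(t,\eta)$. We obtain $\hat\eta$ by solving $\mathbb E_n\{D_t(\omega,\eta)-D_t(0,\eta)\}=0$ at finitely many chosen pairs $(t,\omega)$.

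In the *nonparametric fit*, the classes are convex and compact, with entropy exponent $\beta<2$ in the uniform norms of Appendix A. Fix $0<\kappa<1-\beta/2$, and take suprema over the classes in
$$\rho_n(\omega)=\sup_{t,\ \eta\ne\eta'}\frac{|\mathbb E_n\{D_t(\omega,\eta)-D_t(\omega,\eta')\}|}{\|\eta-\eta'\|^\kappa},\qquad \rho_n'(\eta)=\sup_{t,\ \omega,\omega'}|\mathbb E_n\{D_t(\omega,\eta)-D_t(\omega',\eta)\}|.$$
Let $\Pi_q$ and $\Pi_h$ be nonnegative, continuous, strictly convex penalties, and let $1\le c_n=o(\sqrt n)$. Set
$$\hat\omega=\arg\min_{\mathcal Q}\{\rho_n+c_nn^{-1/2}\Pi_q\},\qquad \hat\eta=\arg\min_{\mathcal H}\{\rho_n'+n^{-1/4}\Pi_h\}.\tag{10}$$

This construction combines several existing devices. Adversarial bridge estimation follows Kallus et al. (2021) and Ghassami et al. (2022). The use of compactness follows Newey and Powell (2003), and selection among solutions by a convex criterion follows Santos (2011). Bounding the bias by a weak-norm error times a strong-norm error is as in Bennett et al. (2022). Dividing by a modulus of continuity is a standard empirical process technique (van de Geer, 2000).

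### 3.2 Theorems and Inferences

Let $\mathcal M_q$ be the set of laws for which $\mathcal Q$ contains a weighting bridge. Let $\mathcal M_h$ be the set for which $\mathcal H$ contains an outcome bridge. The regularity conditions are in Appendix A: Assumption 5 for the parametric fit and Assumption 6 for the nonparametric fit.

**Theorem 1.** *Let Assumptions 1–4 and the regularity conditions hold. For either fit, $\sup_{t\le\tau}|\hat\psi(t)-\psi(t)|\to0$ in probability under $\mathcal M_q\cup\mathcal M_h$.*

**Theorem 2.** *Let Assumptions 1–4 and the regularity conditions hold.*

1. *For the parametric fit, under $\mathcal M_q\cup\mathcal M_h$, the process $\sqrt n(\hat\psi-\psi)$ converges weakly in $\ell^\infty[0,\tau]$ to a centered Gaussian process.*

2. *For the nonparametric fit with $c_n=1$, under $\mathcal M_q\cap\mathcal M_h$,*
$$\mathbb E\sup_{t\le\tau}|\hat\psi(t)-\psi(t)|\le C_0\,n^{-1/2}\quad\text{for every }n.$$
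*The constant $C_0$ depends only on the classes, the penalties, $\kappa$, $\tau$ and the bound on the hazards.*

3. *For the nonparametric fit, under $\mathcal M_q\cap\mathcal M_h$, $\hat\eta$ converges in probability to an outcome bridge $\eta_*$. Suppose either that $\mathcal Q$ contains only one weighting bridge and $c_n=1$, or that $c_n\to\infty$ with $c_n\|\hat\eta-\eta_*\|^\kappa=o_P(1)$. Then $\hat\omega$ converges in probability to a weighting bridge $\omega_*$, and*
$$\sup_{t\le\tau}\big|\hat S_a(t)-\mathbb E_nD_t(\omega_*,\eta_*)\big|=o_P(n^{-1/2}).$$
*Consequently $\sqrt n(\hat\psi-\psi)$ converges weakly to a centered Gaussian process with covariance $\operatorname{Cov}\{\varepsilon(t),\varepsilon(t')\}$, where $\varepsilon(t)$ is the difference of $D_t(\omega_*,\eta_*)$ between the arms.*

Since $\hat\eta$ does not depend on $c_n$, the second alternative in part 3 holds for every sufficiently slowly growing $c_n$. No bound on ill-posedness is assumed, and neither bridge estimator has to converge at any particular rate.

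In the setting of part 3, bands and supremum tests can be obtained by the resampling method of Lin et al. (1993). Simulate $n^{-1/2}\sum_i\xi_i\{\hat\varepsilon_i(t)-\hat\psi(t)\}$, where the $\xi_i$ are independent standard normal variables and $\hat\varepsilon$ uses the fitted bridges. Conditionally on the data, this process converges in probability to the same Gaussian law.

## 4 Examples

We omit $X$ in this section. The results extend to covariates when the stated bounds are uniform in $x$.

Suppose that $W=(V,R)$, with $V$ independent of $U$. Given $(U,V)$, let $R$ have density $p_J(r\mid V)$ with respect to a finite measure $dr$, where $J=J(U,V)\in\{1,\dots,k\}$. Thus $R$ is a noisy reading of a randomly chosen coarsening of $U$. The estimator is not given the coarsening or the densities. Define vectors $\mu,\nu\in\mathbb R^k$, depending on $(s,z,v)$, by
$$\mu_j=\mathbb P_{s,z}\{J(U,v)=j\},\qquad\nu_j=\mathbb E_{s,z}[\alpha(s)\mathbb 1\{J(U,v)=j\}].$$
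We call a finite family *uniformly independent* if the eigenvalues of its Gram matrix are bounded away from zero.

**Proposition 3.** *Let Assumptions 1 and 2 hold, and let the $p_j$ be positive and bounded. Suppose that the products $p_jp_{j'}$, $j\le j'$, are uniformly independent in $L^2(dr)$, and that $\mu,\nu$ are uniformly independent. Then Assumption 3(2) holds. Moreover, every bounded $g$ with*
$$\mathbb E[g(s,t,W)\mid U]=\alpha(s)S(t)/S(s)\tag{11}$$
*can be completed to an outcome bridge $(g,\varphi_1,\varphi_2)$.*

Equation (11) is the latent form of the event-inducing bridge of Ying (2024). For these proxies, therefore, letting $W$ affect censoring requires no further solvability condition.

**Example 1 (Continuous confounder).** Let $U$ have any law on $[0,1]$ with atoms at both endpoints, for instance that of a normal variable clipped to this interval. Let $V$ be uniform on $(0,1)$ and put $J=1+\mathbb 1\{U>V\}$. Let $R$ have three categories, with positive probabilities $p_1(r)$ and $p_2(r)$ whose three ratios are distinct. Let $Z=(V',R')$ be a second such measurement, independent of $(W,A)$ given $U$.

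Let $e(u)=\mathbb P(A=a\mid U=u)$ be bounded away from zero. Let $e(u)$, $\alpha(s,u)$ and $\gamma_2(s,u)$ have bounded continuous derivatives in $u$. Suppose that $\alpha$ is nondecreasing in $u$, with $\inf_s\{\alpha(s,1)-\alpha(s,0)\}>0$. Then, for every bounded $\gamma_1(s,Z,W)$ making (1) nonnegative, Assumptions 3 and 4 hold and both bridges exist.

**Example 2 (Latent classes).** Let $U=J$ take $k$ values, each with positive probability, and let $W=R$ satisfy the conditions on the $p_j$ in Proposition 3. Let the range of $\alpha(s,\cdot)$ have length bounded away from zero. Suppose that the densities $p(z\mid u,a)$ are bounded above and below, and that the $k$ functions $p(\cdot\mid u,a)G_2(s,\cdot,u)$ are uniformly independent. Then the same conclusions hold, with $\gamma_2$ depending on both $U$ and $Z$.

## 5 Discussion

Doubly robust inference for a whole counterfactual survival curve remains possible when censoring depends on a continuous unmeasured confounder and on both of its proxies. Under $\mathcal M_h$, the component $\gamma_1$ is not modeled at all.

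The results have limits. Assumption 3(2) needs nonzero null functions, so it fails when $U$ is complete for a nondegenerate $W$, as with a single measurement with additive normal error. The covariates are measured at baseline only. We make no claim of efficiency and have not studied the numerical behavior of (10). When $W$ affects survival directly and censoring is informative, we prove identification only, and root-$n$ inference for a continuous confounder remains open.

## Appendix A Additional Assumptions

Let $\|\eta\|$ be the sum of the supremum norms of the components of $\eta$. Let $\|\omega\|$ be the supremum norm of $Q$ plus the suprema of the total variations of $K_1$ and $K_2$. For both fits, the members of $\mathcal H$ are Lipschitz in $t$ with a common constant.

**Assumption 5 (Parametric Fit).** Let $\theta$ collect the parameters of both models. Then $\hat\theta-\theta_*=\mathbb E_n\iota+o_P(n^{-1/2})$ for some $\theta_*$ and some centered, square-integrable $\iota$. The maps $\omega(\theta)$ and $\eta(\theta)$ are continuously differentiable in norm near $\theta_*$. Under $\mathcal M_q$, $\omega(\theta_*)$ is a weighting bridge. Under $\mathcal M_h$, $\eta(\theta_*)$ is an outcome bridge.

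YCT likewise assume asymptotically linear nuisance estimators.

**Assumption 6 (Nonparametric Fit).**

1. The classes $\mathcal Q$ and $\mathcal H$ are convex and compact. The logarithms of their $\epsilon$-covering numbers are $O(\epsilon^{-\beta})$ for some $0<\beta<2$.
2. If $\omega\in\mathcal Q$ and $\mathbb ED_t(\omega,\cdot)$ is constant on $\mathcal H$ for every $t$, then $\omega$ is a weighting bridge. If $\eta\in\mathcal H$ and $\mathbb ED_t(\cdot,\eta)$ is constant on $\mathcal Q$ for every $t$, then $\eta$ is an outcome bridge.

For example, take products of Hölder balls on compact convex domains, with smoothness above half the dimension, and let the kernels have densities in such balls. Part 1 is then the classical entropy bound. Part 2 follows from (8) and (12) below, because a Hölder ball spans a dense subspace of the continuous functions. Continuity extends (7) from almost every $(s,z)$ to every $(s,t,z)$.

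Suitable penalties always exist: take a weighted sum of squares of countably many continuous linear functionals that separate the points of the class.

## Appendix B Proofs

### B.1 Identification

*Proof of Proposition 1(1).* Equations (3) and (4) are equalities of finite signed measures, so they hold conditionally on $X=x$ for almost every $x$. Fix such an $x$.

Take $\varphi=j(s,z)\ell(w)$, with $j$ bounded and $\ell$ null. Then $K_i\varphi=(K_ij)\ell$, and $\mathbb E[\ell(W)\mid Z,A]=0$ by Assumption 1. The kernel terms in (3) and (4) therefore have mean zero. Since $j$ is arbitrary, (2) gives
$$\mathbb E_{s,z}[QG_1\ell]=\mathbb E_{s,z}[QG_1\lambda\ell]=0\quad\text{for almost every }(s,z).$$
The null functions bounded by one have a countable weak-* dense subset, so a single exceptional set serves for all $\ell$. Assumption 3(2) now gives $QG_1=q(s,Z)$ for a bounded function $q$.

Put $k(s,U)=\mathbb E[Iq(s,Z)G_2(s)\mid U]$. By (2) and Assumption 1, equation (5) becomes
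$$\mathbb E\Big[k(s)S(s)+\int_0^skS\alpha\,dr-1\,\Big|\,W\Big]=0.$$
By Assumption 3(1), the expression inside vanishes. Subtracting the identity $S(s)+\int_0^sS\alpha\,dr=1$ gives
$$\{k(s)-1\}S(s)=-\int_0^s(k-1)S\alpha\,dr\quad\text{for almost every }s.$$
Gronwall's inequality yields $k=1$. Hence $\mathbb E[I\int_0^tQ\,dN]=\mathbb E\int_0^tS\alpha\,ds=1-\mathbb ES(t)$. Averaging over $x$ completes the proof. ∎

*Proof of Proposition 1(2).* Fix $x$ and $t$. By (7) and Assumption 4 at time zero, $\mathbb E[\varphi_j(s,t,z,W)\mid U]=0$ almost surely for each $(s,z)$. Since $Z$ has a density given $(U,A)$, Fubini's theorem and Assumption 1 give
$$\mathbb E[\varphi_j(s,t,Z,W)\mid U,Z,A=a]=0.$$

Let $\bar H(s)=\mathbb E[H(s,t)\mid U]$, so that $\partial_s\bar H=\mathbb E[g\mid U]$. Multiply (6) by $Ij(Z)Y(s)/G_1(s)$, with $j$ bounded, and take expectations using (2). The terms in $\varphi_1$ and $\varphi_2$ vanish. For almost every $s$ we are left with
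$$\mathbb E\big[G_2(s)S(s)\{\partial_s\bar H-\alpha\bar H\}\mid Z,A=a\big]=0.$$
By Assumption 4, $\partial_s(S\bar H)=0$. Since $\bar H(t)=1$, we obtain $\bar H(0)=S(t)$. Taking expectations completes the proof. ∎

*Proof of Proposition 2.* Substitute the definition of $H$ into (8) and exchange the order of integration:
$$\begin{aligned}D_t={}&1-I\int_0^tQ\,dN+\int_0^tg\Big[I\Big\{Q(s)Y(s)+\int_0^sQ\,dN\Big\}-1\Big]ds\\&+I\int_0^t(QY\varphi_1-K_1\varphi_1)\,ds-I\int_0^t(Q\varphi_2\,dN-K_2\varphi_2\,ds).\end{aligned}\tag{12}$$
If $\omega$ is a weighting bridge, the last three terms have mean zero by (5), (3) and (4). Proposition 1(1) then applies.

If $\eta$ is an outcome bridge, then by (6) the second term of (8) equals $I\int_0^tQ(H+\varphi_2)(Y\lambda\,ds-dN)$. This has mean zero by (2). The third term has conditional mean zero given $(Z,A,X)$, by (7) and Fubini's theorem. Proposition 1(2) then applies. ∎

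### B.2 Large-Sample Theory

Write $\mathbb G_n=\sqrt n(\mathbb E_n-\mathbb E)$. Expectations of suprema are outer expectations where necessary. The symbol $\lesssim$ hides constants of the kind allowed in Theorem 2(2).

We use two standard facts (van der Vaart, 1998, Theorem 19.5 and Corollary 19.35). Let a class of functions have $L^2(\mathbb P)$ bracketing numbers $N_{[\,]}(\epsilon)$ and envelope $F$. If the integral below is finite, the class is Donsker and
$$\mathbb E\sup_f|\mathbb G_nf|\lesssim\int_0^{\|F\|_2}\sqrt{1+\log N_{[\,]}(\epsilon)}\,d\epsilon.\tag{13}$$

**Lemma 1.** *Under Assumption 6(1), the class $\{D_t(\omega,\eta)\}$ is Donsker and $\mathbb E\sup|\mathbb G_nD_t(\omega,\eta)|\lesssim1$. Moreover, $\mathbb E\Delta_n\lesssim1$, where*
$$\Delta_n=\sup_{t,\ \omega,\ \eta\ne\eta'}\frac{|\mathbb G_n\{D_t(\omega,\eta)-D_t(\omega,\eta')\}|}{\|\eta-\eta'\|^\kappa}.$$

*Proof.* The function $D_t$ is affine in each of $\omega$ and $\eta$. On bounded sets it is bounded and Lipschitz in both, uniformly in $t$ and in the data. For $t\le t'$,
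$$|D_{t'}-D_t|\lesssim t'-t+N(t')-N(t).$$
The right side has $L^2$ norm $\lesssim(t'-t)^{1/2}$, because $\lambda$ is bounded. Combining $\epsilon$-nets of the two classes with a time grid of mesh $\epsilon^2$ gives $\log N_{[\,]}(\epsilon)\lesssim\epsilon^{-\beta}$. This proves the first two claims.

The differences with $\|\eta-\eta'\|\le\delta$ satisfy the same entropy bound and have an envelope $\lesssim\delta$. By (13), the expected supremum of $|\mathbb G_n|$ over them is $\lesssim\delta^{1-\beta/2}$. Divide the supremum defining $\Delta_n$ into shells $\delta/2<\|\eta-\eta'\|\le\delta$, with $\delta=2^{-j}\operatorname{diam}\mathcal H$. Then
$$\mathbb E\Delta_n\lesssim\sum_{j\ge0}2^{-j(1-\beta/2-\kappa)}<\infty.\qquad∎$$

Let $\rho$ and $\rho'$ be the criteria of Section 3.1 with $\mathbb E$ in place of $\mathbb E_n$. They are convex and Lipschitz. For $\rho$, this uses the bound $\lesssim\|\omega-\omega'\|\|\eta-\eta'\|$ on mixed differences of $D_t$, and $\kappa<1$. By Proposition 2 and Assumption 6(2), their zeros are exactly the bridges in the respective classes.

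**Lemma 2.** *Under $\mathcal M_q$, $\mathbb E\rho(\hat\omega)\lesssim c_nn^{-1/2}$, and the distance from $\hat\omega$ to $\{\rho=0\}$ is $o_P(1)$. If $c_n\to\infty$, then $\hat\omega$ converges in probability to the minimizer $\omega_*$ of $\Pi_q$ on $\{\rho=0\}$. Under $\mathcal M_h$, $\hat\eta$ converges in probability to the minimizer $\eta_*$ of $\Pi_h$ on $\{\rho'=0\}$.*

*Proof.* The set $\{\rho=0\}$ is nonempty, compact and convex, so $\omega_*$ exists and is unique. We have $\sup|\rho_n-\rho|\le n^{-1/2}\Delta_n$. Comparing $\hat\omega$ with $\omega_*$ in (10) gives
$$\rho(\hat\omega)+c_nn^{-1/2}\Pi_q(\hat\omega)\le c_nn^{-1/2}\Pi_q(\omega_*)+2n^{-1/2}\Delta_n.$$
This bounds $\rho(\hat\omega)$. The statement about distance follows from compactness and continuity.

If $c_n\to\infty$, the same inequality gives $\Pi_q(\hat\omega)\le\Pi_q(\omega_*)+o_P(1)$. The continuous function $\rho+\{\Pi_q-\Pi_q(\omega_*)\}_+$ vanishes only at $\omega_*$ and is $o_P(1)$ at $\hat\omega$. Hence $\hat\omega\to\omega_*$.

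The argument for $\hat\eta$ is the same, with $c_n$ replaced by $n^{1/4}$ and with $\sup|\rho_n'-\rho'|=O_P(n^{-1/2})$. ∎

*Proof of Theorems 1 and 2 for the nonparametric fit.* Write
$$\hat S_a(t)-S_a(t)=n^{-1/2}\mathbb G_nD_t(\hat\omega,\hat\eta)+B_n(t),\tag{14}$$
where $B_n(t)$ is $\mathbb ED_t(\omega,\eta)-S_a(t)$ evaluated at $(\hat\omega,\hat\eta)$. By Lemma 1, the expected supremum of the first term is $\lesssim n^{-1/2}$.

Under $\mathcal M_q\cup\mathcal M_h$, Lemma 2 places one of the two estimates within $o_P(1)$ of a bridge. Proposition 2 and the Lipschitz property of $D_t$ then give $\sup_t|B_n(t)|=o_P(1)$. This proves Theorem 1.

Under $\mathcal M_q\cap\mathcal M_h$, Proposition 2 gives $S_a(t)=\mathbb ED_t(\omega,\eta_*)$ for every $\omega$. By the definition of $\rho$,
$$\sup_t|B_n(t)|\le\rho(\hat\omega)\,\|\hat\eta-\eta_*\|^\kappa.$$
When $c_n=1$, Lemma 2 and the boundedness of $\mathcal H$ prove Theorem 2(2).

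Under either alternative in Theorem 2(3), this bound is $o_P(n^{-1/2})$, and $(\hat\omega,\hat\eta)\to(\omega_*,\eta_*)$ by Lemma 2. Asymptotic equicontinuity allows us to replace $(\hat\omega,\hat\eta)$ by its limit in the first term of (14), uniformly in $t$. The Donsker property, applied jointly to the two arms, gives weak convergence. ∎

The resampling claim follows by the same replacement. It uses the conditional multiplier central limit theorem: over a Donsker class, the centered Gaussian multiplier process has, conditionally in probability, the same limit as $\mathbb G_n$ (van der Vaart and Wellner, 1996, Theorem 2.9.6).

*Proof of Theorems 1 and 2 for the parametric fit.* The bracketing argument of Lemma 1 applies to a compact neighborhood of $\theta_*$. The map $\theta\mapsto\mathbb ED_\cdot\{\omega(\theta),\eta(\theta)\}$ into $\ell^\infty[0,\tau]$ is differentiable, being a bounded bi-affine function of differentiable maps. Let $\Gamma(t)$ be its derivative at $\theta_*$. Its value there is $S_a$, by Proposition 2. Thus (14) gives, uniformly in $t$,
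$$\sqrt n\{\hat S_a(t)-S_a(t)\}=\mathbb G_n\big[D_t\{\omega(\theta_*),\eta(\theta_*)\}+\Gamma(t)^\top\iota\big]+o_P(1).$$
Weak convergence and uniform consistency follow. ∎

**Remark 1 (The model of YCT).** These proofs use only Proposition 2 and the properties of $D_t$ listed in the proof of Lemma 1. In the model of YCT, censoring is independent and $W$ may affect $T$. There, take $\omega=(q,Q)$ and $\eta=(h,g)$, let $g$ depend on all of $L$, and use the usual augmented weighting function
$$D_t=h+Iq\{H(0,t)-h\}+I\int_0^tQ\,(Yg\,ds-H\,dN).$$
Call $\omega$ a bridge if $\mathbb E[Iq\mid W,X]=1$ and $Q=q/\mathbb P(C\ge s\mid A=a,L)$. In that case $\mathbb ED_t=\mathbb E[Iq\mathbb 1\{T>t\}]$.

Call $\eta$ a bridge if $g=\lambda H$ and $\mathbb E[H(0,t)-h\mid Z,A=a,X]=0$. In that case $H(0,t)=\mathbb P(T>t\mid A=a,L)$ and $\mathbb ED_t=\mathbb Eh$.

Both means equal $S_a(t)$, by the result of YCT quoted in Section 2. With bounded hazards and the conditions of Appendix A, Theorems 1 and 2 therefore hold in their model too.

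## Appendix C Additional Results for the Examples

*Proof of Proposition 3.* Fix $(s,z,v)$ and write $p=(p_1,\dots,p_k)^\top$. Then $\lambda=\nu^\top p/\mu^\top p$. Recovery from such ratios of linear forms is a familiar theme in projective reconstruction (Hartley and Schaffalitzky, 2004).

*Assumption 3(2).* Let $c$ satisfy the two equalities. Every bounded $\ell(v,r)$ that is orthogonal in $L^2(dr)$ to all the $p_j$ is null. Take $\ell$ to be the residual of $c\,\mu^\top p$, and then of $c\,\nu^\top p$, after projection on their span. If necessary, scale it by a positive function of $v$ to make it bounded. This shows that, for almost every $v$,
$$c\,\mu^\top p=\tilde\mu^\top p,\qquad c\,\nu^\top p=\tilde\nu^\top p$$
for some vectors $\tilde\mu$ and $\tilde\nu$.

Hence $(\tilde\mu^\top p)(\nu^\top p)=(\tilde\nu^\top p)(\mu^\top p)$. Since the products are independent, this is an identity of polynomials in $p$. The linear form $\mu^\top p$ does not divide $\nu^\top p$, so $\tilde\mu$ is a multiple of $\mu$. Thus $c$ depends only on $v$. Finally, $\ell=c(V)-\mathbb Ec(V)$ is null, which forces $\operatorname{Var}c(V)=0$.

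*The outcome bridge.* Integrating (11) gives $\mathbb E[H(s,t)\mid U]=S(t)/S(s)$. Define
$$b=\int Hp\,dr,\qquad b_0=\int gp\,dr,\qquad \xi(v)=\nu^\top b-\mu^\top b_0,\qquad b'=b_0+\xi(v)\mathbf 1.$$
Since $\mu^\top\mathbf 1=1$, we have $\mu^\top b'=\nu^\top b$. So $M^\top B$ is symmetric, where $M=(\mu,\nu)$ and $B=(b,b')$.

With $M^+=(M^\top M)^{-1}M^\top$, the matrix
$$\Sigma=BM^++(BM^+)^\top-(M^+)^\top M^\top BM^+$$
is bounded and symmetric, and satisfies $\Sigma M=B$. By uniform independence of the products, a bounded linear combination $f(r)$ of them satisfies $\int f\,pp^\top dr=\Sigma$. Set
$$\varphi_2=f\,\mu^\top p-H,\qquad\varphi_1=f\,\nu^\top p-g.$$

Equation (6) holds because $\lambda=\nu^\top p/\mu^\top p$. Also,
$$\int\varphi_2\,p\,dr=\Sigma\mu-b=0,\qquad\int\varphi_1\,p\,dr=\Sigma\nu-b_0=\xi(v)\mathbf 1.$$
Therefore $\mathbb E[\varphi_2\mid U]=0$, and
$$\mathbb E[\varphi_1\mid U]=\mathbb E\,\xi(V)=\mathbb E_{s,z}\big[\alpha\,\mathbb E(H\mid U)-\mathbb E(g\mid U)\big]=0.$$
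Both equalities hold for every $(s,t,z)$, which gives (7). ∎

For the weighting bridge, it suffices to find a bounded $q(s,Z)$ and kernels such that, for all bounded $\varphi(Z)$,
$$\begin{gathered}\mathbb E[IqG_2\mid U]=1,\\ \mathbb E[K_j\varphi\mid U,A=a]=\alpha^{j-1}S\;\mathbb E[qG_2\varphi\mid U,A=a],\quad j=1,2.\end{gathered}\tag{15}$$
Indeed, put $Q=q/G_1$ and apply (15) to $\varphi(\cdot,w)$ for each $w$. Equations (3)–(5) follow from (2) and the independence of $W$ and $(Z,A)$ given $U$.

*Verification of Example 1.* The functions $p_1^2$, $p_1p_2$ and $p_2^2$ are independent, by a Vandermonde determinant. For independent draws $U$ and $U'$ from $\mathbb P_{s,z}$,
$$\det(\mu,\nu)=\mathbb E\big[\{\alpha(s,U')-\alpha(s,U)\}\mathbb 1\{U\le v<U'\}\big].$$
This is bounded away from zero, because $\alpha$ is monotone and the event $\{U=0,U'=1\}$ has probability bounded away from zero. So Proposition 3 applies.

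Choose $\chi(r)$ with mean $0$ under $p_1$ and mean $1$ under $p_2$. For Lipschitz $F$, put
$$(\mathcal BF)(v,r)=F(0)+F'(v)\chi(r).$$
This is the inversion familiar from current status data. Evaluated at either proxy, it has conditional mean $F(0)+\int_0^UF'=F(U)$ given $U$. If $\zeta(U)$ has conditional mean zero given a proxy, it is therefore orthogonal to every Lipschitz function of $U$, and so vanishes. This gives Assumptions 3(1) and 4.

Equations (11) and (15) are solved by
$$g=\mathcal B\{\alpha(s)S(t)/S(s)\},\qquad q=\mathcal B\{1/(eG_2)\},\qquad K_j\varphi=\mathcal B\{\alpha^{j-1}SG_2F_\varphi\},$$
where $F_\varphi(u)=\mathbb E[q\varphi\mid U=u]$. Since
$$F_\varphi'(u)=\sum_r\{p_2(r)-p_1(r)\}\,(q\varphi)(u,r),$$
each $K_j$ consists of a bounded density and three bounded atoms.

Suppose in addition that the hazards, $e$, and the density of $U$ on $(0,1)$ are smooth up to the boundary. Then all these functions are smooth on either side of the diagonal $v=v'$, and $\varphi_1,\varphi_2$ are continuous across it. The bridges thus lie in piecewise Hölder classes satisfying Assumption 6. ∎

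*Verification of Example 2.* The entries of $\mu$ are bounded below, and $\nu_u=\alpha(s,u)\mu_u$. Hence $\mu$ and $\nu$ are uniformly independent, and Proposition 3 applies. Independence of the products implies independence of the $p_u$, which is Assumption 3(1). Assumption 4 is the stated independence condition on $Z$. Each equation in (11) and (15) prescribes $k$ inner products with a uniformly independent family of bounded functions. Inverting the Gram matrix gives bounded solutions, which for the $K_j$ are linear in $\varphi$. ∎

## Appendix D Outcome Proxies with a Direct Effect on Survival

Fix $x$. Let $\mathcal P$ be the set of laws satisfying the following conditions:

- consistency, positivity and $(Z,A)\perp(W,T(a))\mid U$;
- Assumption 2, with $\gamma_2$ free of $Z$;
- positive proxy densities and Assumption 4;
- for every $s$ and bounded $\zeta$, $\mathbb E[\zeta(U)\mid W,T(a)>s]=0$ implies $\zeta(U)=0$.

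The space of $U$ may differ from one law to another. Put
$$b=p(a,z\mid u)G_2(s,u),\qquad d=p(w\mid u)\,\mathbb P\{T(a)>s\mid u,w\},\qquad m(s,z,w)=\int bd\;\mathbb P(du).$$
Then $G_1m$ is the observed density of subjects at risk in arm $a$. With dots denoting time derivatives,
$$\lambda m=-\int b\dot d\;\mathbb P(du),\qquad \dot m+\lambda m=\int\dot b\,d\;\mathbb P(du).\tag{16}$$

Let $\mathcal U$ be the $L^1$ closure of the functions $\int j(w)m(0,\cdot,w)\,dw$, with $j$ bounded. It is determined by the observed law. Let $\mathcal V_s$ be the $L^1$ closure of the functions $\int j(z)m(s,z,\cdot)\,dz$.

**Proposition 4.** *Suppose that the true law lies in $\mathcal P$ and satisfies the following conditions.*

1. *For almost every $(s,w)$, the space $\{F\in\mathcal U:\lambda(s,\cdot,w)F\in\mathcal U\}$ is one-dimensional.*
2. *For almost every $s$, the only bounded functions $c(w)$ with $c\mathcal V_s\subset\mathcal V_s$ are constants.*
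3. *There is a bounded $q(s,z)$, uniformly Lipschitz in $s$, with $\mathbb E[IqG_2\mid U]=1$.*

*Then every law in $\mathcal P$ with the same observed distribution has the same $S_a$ on $[0,\tau]$.*

*Proof.* Consider any law in $\mathcal P$. By completeness of $W$, a bounded function annihilating $\mathcal U$ annihilates $b(0,\cdot,u)$ for almost every $u$. By the Hahn–Banach theorem, $\mathcal U$ contains every integrable signed mixture of these functions. In the same way, Assumption 4 shows that $\mathcal V_s$ contains every integrable signed mixture of the $d(s,\cdot,u)$.

By (16), $m$ and $\lambda m$ therefore lie in $\mathcal U$ as functions of $z$. Likewise, $\dot m+\lambda m$ lies in $\mathcal V_s$ as a function of $w$.

Mark a competing law by tildes. Condition 1 gives $\tilde m=c(s,w)m$. Here $c=G_1/\tilde G_1$, so $c(0,w)=1$ and $\dot c/c$ is bounded. Also $\tilde{\mathcal V}_s=c\mathcal V_s$. From
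$$\dot{\tilde m}+\lambda\tilde m=c\,\{\dot m+\lambda m+(\dot c/c)\,m\}$$
we obtain $(\dot c/c)\,m(s,z,\cdot)\in\mathcal V_s$ for almost every $(s,z)$. Integrating over $z$ and taking closures gives $(\dot c/c)\mathcal V_s\subset\mathcal V_s$. By condition 2, $c$ depends only on $s$. Moving a function of time between $\tilde\gamma_1$ and $\tilde\gamma_2$, we may assume that $\tilde m=m$.

Put $\tilde k(s,u)=\int q\tilde b\,dz$. The corresponding function for the true law equals one, by condition 3. Applying (16) to both laws gives
$$\int\dot{\tilde k}\,\tilde d\;\tilde{\mathbb P}(du)=\int\{\dot qm+q(\dot m+\lambda m)\}\,dz=0.$$
By completeness, $\tilde k$ is constant in time. At time zero, $\int qm\,dz$ is the observed density of $W$, so completeness gives $\tilde k=1$. Both laws therefore have
$$S_a(t)=\iint q(t,z)\,m(t,z,w)\,dz\,dw.\qquad∎$$

The conditions hold in Example 1 when a bounded nonnegative term $\alpha_W(s,W)$ is added to the failure hazard. Every $F$ in $\mathcal U$ or $\mathcal V_0$ has $F(v,\cdot)\in\operatorname{span}(p_1,p_2)$, with $\sum_rF(v,r)$ constant in $v$. Condition 1 follows from the polynomial argument in Proposition 3.

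For condition 2, note that $\mathcal V_s=\exp(-\int_0^s\alpha_W)\,\mathcal V_0$, and that $\mathcal V_0$ contains $p_1$ and $p_2$ because of the atoms of $U$. For a multiplier $c$, both $c$ and $cp_2/p_1$ are then affine in $p_2/p_1$ for almost every $v$. This ratio takes three values, so $c$ depends only on $v$, and the constant-sum restriction makes it constant. Condition 3 and completeness follow as in Appendix C.
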